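# NASH EQUILIBRIUM SELECTION BY LAGS IN DYNAMIC GAMES: AN INTEGRAL SMALL-GAIN PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study best-reply dynamics in which each player forecasts her opponents by averaging their actions over a window lying one long lag in the past. An equilibrium is called selected if one visit to its neighborhood, of a duration independent of the lag, forces play to return there for good. At most one equilibrium is selected. For weights symmetric about a common lag, we prove that every finite game with strategic complementarities, and every smooth one on compact convex lattices, has a selected equilibrium for all but countably many rates of a per-unit subsidy. When the players also share the same weights, an integral small-gain condition guarantees selection in general games with compact convex action sets. It allows loop gains above one and multiple equilibria. For Cournot oligopoly with linear demand and strictly concave profits, it is necessary and sufficient up to ties. For asymmetric weights we give two sufficient conditions and a counterexample.

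## 1. Introduction

Karafyllis, Jiang and Athanasiou [9] asked which predictions of a dynamic game survive ignorance of the players' expectation rules, adjustment speeds and perception of time. They wrote the dynamics as a functional difference equation and proved global stability under a cyclic small-gain condition. That condition forces the equilibrium to be unique, which leaves three questions open.

1. Can anything be predicted when there are several equilibria? Under strategic complementarities, adaptive play ends up between the least and the greatest equilibrium [11], but this may exclude very little.

2. Is a loop gain above one always harmful? The small-gain condition fails as soon as the gain of one cycle reaches one at a single amplitude.

3. Does it matter whether the players measure their lag exactly? In the model $q(t)=F(q(t-L))$, dates that differ modulo $L$ never interact, and each class of dates may settle at its own equilibrium. Any dispersion of the lag couples these classes.

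The third question is the key to the other two:

"Can a slight imprecision in the players' perception of time single out one equilibrium?"

We show that it can. Call an equilibrium *selected* if a stay near it of a fixed duration determines the long-run outcome, however long the lag and whatever the rest of the history (Definition 2.1). The adjustment coefficients may vary arbitrarily below a bound, and forecasts may contain small arbitrary errors. For averaging weights symmetric about a common lag, the results are as follows.

- Along a strictly increasing family of games with strategic complementarities, all but countably many games have a selected equilibrium (Theorem 3.1). No contraction, potential or bound on the number of equilibria is assumed.

- With common weights, an inequality between areas under the gain functions implies selection (Theorem 3.2). The best replies need not be monotone.

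- With common weights, a static maximization problem decides selection up to ties in games with symmetric bilinear interactions of one sign (Theorem 3.3). These include the Cournot game of [9].

The reason is that an interval of equilibrium play is reproduced one lag later, slightly longer or slightly shorter. For the selected equilibrium the copies grow until they cover the time axis.

Several ingredients come from earlier work. Moving fronts in bistable systems with a long delay are known in physics [5]. Selection by spreading through physical or social space is studied in [1,2,8,12], and equilibrium reasoning with unsynchronized clocks in [13]. Theorem 3.1 is a counterpart, for myopic players with complete information, of the limit uniqueness theorem for global games [3], from which we borrow the use of monotonicity in a parameter. The clamped profiles in the Appendix follow an idea of Weinberger [16]. The area criterion is the one behind threshold saturation for monotone spatially coupled recursions [10,17]. Here it is proved for possibly non-monotone games with uncertain adjustment, and Theorem 4.1 gives a substitute when the kernel is not even, as it is assumed to be in [10]. Our converse uses a continuous-time relative of the energy of Goles and Olivos [6]. We know of no earlier theorem showing that a dispersed lag alone selects an equilibrium in a general class of games.

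The conclusion is of a different kind from that of [9], and the class of expectation rules is narrower. Every fixed point of the best-reply map is a rest point, so convergence from all histories is impossible when there are several. Selection does, however, decide the outcome from random histories, and from every history under rare shocks, in the sense made precise in Section 2.

Section 2 introduces the model for the Cournot game. Section 3 treats general games and Section 4 treats asymmetric weights. Section 5 concludes, and the main proofs are in the Appendix.

**Notations**

∗ $|x|$ is the maximum norm. Inequalities between vectors, $\vee$, $\wedge$ and $\limsup$ are taken coordinatewise. A scalar added to a vector is added to each coordinate. We write $x^\pm=(\pm x)\vee0$.

∗ $\mathcal N$ is the class of continuous non-decreasing $\gamma:\mathbb R^+\to\mathbb R^+$ with $\gamma(0)=0$.

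∗ A sublattice of $\mathbb R^k$ is a set closed under $\vee$ and $\wedge$.

∗ $S=S_1\times\dots\times S_n$, and $q_{-i}$ is the profile $q\in S$ without its $i$-th component. Neighborhoods are relative to $S$.

## 2. Dynamic Cournot Oligopoly with a Dispersed Lag

Firm $i$ produces $q_i\in S_i=[0,Q_i]$ at a continuous cost $C_i(q_i)$. The price is $b(a-\sum_jq_j)$, where $b>0$ and $a\ge\sum_jQ_j$. Its profit is

$$\pi_i(q)=-g_i(q_i)-bq_i\sum_{j\ne i}q_j,\qquad g_i(v):=bv^2-abv+C_i(v).\tag{2.1}$$

We assume that each $g_i$ is strictly convex, so that the best reply $f_i(q_{-i})$ is unique. This includes the costs $C_i(v)=c_iv+\frac12K_iv^2$, $2b+K_i>0$, considered in [9]. Put $F(q)=(f_1(q_{-1}),\dots,f_n(q_{-n}))$.

Fix $\Theta\in[0,1)$ and probability densities $h_{ij}$ on $[-1,1]$, called the *weights*. A *$\delta$-play* with lag $L>1$ is a measurable function $q:[-L-1,\infty)\to S$ such that for all $t\ge0$ and $i\ne j$,

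$$q_i(t)=\theta_i(t)\,q_i(t-L)+(1-\theta_i(t))\,f_i(e_i(t)),\tag{2.2}$$

$$\Big|e_{ij}(t)-\int_{-1}^1h_{ij}(s)\,q_j(t-L-s)\,ds\Big|\le\delta.\tag{2.3}$$

Here $e_i(t)=(e_{ij}(t))_{j\neq i}$, with $e_{ij}(t)\in S_j$, is the forecast of player $i$. The coefficients $\theta_i(t)\in[0,\Theta]$ are arbitrary. The restriction of $q$ to $t<0$ is its *history*.

**Definition 2.1:** *A point $q^*\in S$ is **selected** if it has arbitrarily small neighborhoods $U$ with the following property. There are $\delta>0$ and $\ell\ge4$ such that, for every $L\ge\ell$, every $\delta$-play with lag $L$ and every $t_0\ge-L-1$,*

$$q(t)\in U\ \text{ for all }t\in[t_0,t_0+\ell)\quad\Longrightarrow\quad q(t)\in U\ \text{ for all }t\ge t_0+\ell L^2.\tag{2.4}$$

*The selection is **exact** if the sets $U$ can be chosen so that, in addition, every $0$-play satisfying the premise of (2.4) converges to $q^*$.*

**Remarks about system (2.2), (2.3):** These remarks also apply to the games of Section 3.

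**a)** For $\delta=0$ the forecasts are consistent backward-looking expectations in the sense of [9]. The method of steps extends every measurable history to a $0$-play with $\theta_i\equiv0$.

**b)** At most one point is selected. Indeed, for large $L$ a single history can contain the required stays in two disjoint neighborhoods.

**c)** Local stability requires the whole history to be near $q^*$. Selection requires this only for a fraction of about $\ell/L$ of it. If the lag is taken as the unit of time, the model is the discrete-time adjustment process with timing errors of size $1/L$, and the required stay has length $\ell/L\to0$.

**d)** Let $q^*$ be selected. Draw the history from a stationary ergodic process which, with positive probability, lies in $U$ throughout $[0,\ell)$. By the ergodic theorem, the probability that play eventually remains in $U$ tends to $1$ as $L\to\infty$. This holds even if the process is almost always at another equilibrium.

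**e)** Let $q^*$ be selected and $L\ge2\ell$. Suppose that shocks start at the points of a Poisson process of rate $\lambda$. Each dictates play for a time $\ell$, or until the next shock. Independently, with probability $p>0$, a shock is favorable and holds play in $U$. Then, from every history,

$$\limsup_{t\to\infty}\ \Pr\{q(t)\notin U\}\le\lambda N/p,\qquad N:=\ell(L^2+1).$$

To see this, list the starting times of the shocks from the last favorable one before $t$ onwards, followed by $t$. Suppose that all gaps in the list exceed $N$. By (2.4), each later shock is preceded by a stay of length $\ell$ in $U$, which is still in the history when that shock ends. Hence $q(t)\in U$. Looking back from $t$, the expected number of gaps is at most $1/p$, and each is shorter than $N$ with probability at most $\lambda N$. The probability that no favorable shock has occurred tends to zero.

To state the main result of this section, define for $x,y\in S$

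$$D(x,y):=-\sum_i\big(g_i(x_i)+g_i(y_i)\big)-b\sum_{i\ne j}x_iy_j.\tag{2.5}$$

This is the potential of a market with two seasons, in which each firm's output in one season competes with its rivals' output in the other.

**Theorem 2.2:** *Let all weights equal one even density. If $(q^*,q^*)$ is the only maximizer of $D$ on $S\times S$, then $q^*$ is a Nash equilibrium and is selected. The selection is then exact for quadratic costs. Conversely, if $q^*$ is selected, then $(q^*,q^*)$ maximizes $D$.*

The criterion involves neither the density nor $\Theta$. For $n=2$, the function $P(q)=\frac12D(q,q)$ is the usual potential, and $D(x,y)=P(x_1,y_2)+P(y_1,x_2)$. This gives the following.

**Corollary 2.3:** *In a duopoly with one even density as weights, a unique maximizer of $P$ is selected, and a selected point maximizes $P$.*

**Example 2.4 (increasing returns):** Let $n=2$, $b=1$, $a=6$, $Q_i=3$, $K_i=-3/2$, $c_1=4.9$ and $c_2=5$. The product of the slopes of the best replies is $4$, whereas [9] requires it to be below $1$. The equilibria are $(2.2,0)$, $(0,2)$ and $(0.6,0.8)$, and $P$ takes the values $1.21$, $1$ and $0.73$ there. Both monopolies are locally stable. The more profitable one is selected.

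**Example 2.5 (a dominant firm and a fringe):** Let $b=1$, $a=n+1$, $Q_i=1$, $K_i=0$, $a-c_1=2$, and $a-c_i=\alpha\in(0,1)$ for $i\ge2$. Then $q^*=(1,0,\dots,0)$ is an equilibrium. If $(n-1)\alpha\ge4$, the map $F$ exchanges $0$ and $(1,\alpha/2,\dots,\alpha/2)$, so $q^*$ is not robustly globally stable in the sense of [9]. We claim that

$$q^*\text{ is selected if }(n-1)\alpha^2<4,\text{ and is not selected if }(n-1)\alpha^2>4.$$

Replacing $(x,y)$ by $(x\vee y,x\wedge y)$ does not decrease $D$, so consider a maximizer with $x\ge y$. It satisfies $x=F(y)$ and $y=F(x)$. Put $Y=\sum_{i\ge2}y_i$. If $y_i>0$ for some $i\ge2$, then

$$\alpha=2y_i+\sum_{j\ne i}x_j>x_1+Y\ge1+Y/2,$$

which is impossible. Hence $y=(v,0,\dots,0)$, and for such $y$,

$$D(F(y),y)=2-(1-v)^2+\tfrac{n-1}4\big((\alpha-v)^+\big)^2 .$$

Since $(\alpha-v)^+\le\alpha(1-v)$, with equality at $v=0$, the claim follows. For $\alpha=0.1$, the cycle exists with $40$ fringe firms, while selection persists up to $399$.

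## 3. Extension to General Dynamic Games

Now let $S_i\subset\mathbb R^{k_i}$ be compact and convex, and let $f_i$ be Borel measurable best replies. We keep (2.2), (2.3) and Definition 2.1.

We begin with strategic complementarities. Consider games with continuous payoffs, indexed by $\omega$ in an open interval, under the following hypothesis.

**(H):** *Each $S_i$ is a compact convex sublattice and each $f_i^\omega$ is non-decreasing. For $\omega<\omega'$ there is $\kappa>0$ such that, for all $i$,*

$$e\le e'+2\kappa\quad\Longrightarrow\quad f_i^{\omega}(e)\le f_i^{\omega'}(e').\tag{3.1}$$

**FACT I:** *Let the $S_i$ be compact convex sublattices. Let $\pi_i$ be of class $C^2$, supermodular in $q_i$, and with increasing differences in $(q_i,q_{-i})$. Then (H) holds for the greatest best replies of the subsidized payoffs $\pi_i(q)+\omega\sum_kq_{i,k}$, $\omega\in\mathbb R$.*

**Proof of Fact I:** The greatest best reply exists and is non-decreasing [15]. Its coordinates are upper semicontinuous, hence Borel. Let $e\le e'+2\kappa$, $p=f_i^\omega(e)$ and $p'=f_i^{\omega'}(e')$. Let $d$ be the sum of the coordinates of $p-p\wedge p'=p\vee p'-p'$. With $C$ depending only on the second derivatives and the dimensions,

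$$\begin{aligned}-\omega d&\le\pi_i(p,e)-\pi_i(p\wedge p',e)\le\pi_i(p\vee p',e\vee e')-\pi_i(p',e\vee e')\\&\le\pi_i(p\vee p',e')-\pi_i(p',e')+C\kappa d\le(C\kappa-\omega')d.\end{aligned}$$

If $C\kappa<\omega'-\omega$, then $d=0$, that is, $p\le p'$. ◁

Fact I covers the mixed extension of every finite supermodular game with totally ordered actions. One takes $q_{i,k}$ to be the probability that player $i$ uses action $k$ or a higher one.

**Theorem 3.1:** *Assume (H), and let the weights $h_{ij}$ be even; they may depend on $i$ and $j$. There is a non-decreasing map $\omega\mapsto q^*(\omega)$, independent of $\Theta$, such that $q^*(\omega)$ is a Nash equilibrium of game $\omega$ and is selected whenever the map is continuous at $\omega$. In particular, all but countably many of the games have exactly one selected equilibrium. The selection is exact if this equilibrium is isolated and the best replies are continuous near it.*

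The proof shows that the history need not visit the equilibrium. One sufficiently long stay above it and one below it suffice, again with durations independent of $L$.

We next drop monotonicity. Deviations from a point $q^*$ are measured by $m$ *gauges*

$$V_\nu(q)=\max_iV_{\nu,i}(q_i),\qquad\nu=1,\dots,m.$$

The functions $V_{\nu,i}:S_i\to\mathbb R^+$ are convex and continuous, and $V=(V_1,\dots,V_m)$ vanishes exactly at $q^*$. Let $A$ be a symmetric $m\times m$ matrix with non-negative entries. Let $\gamma_\nu\in\mathcal N$ be bounded, and write $\gamma(s)=(\gamma_\nu(s_\nu))_\nu$. We assume that

$$V_{\nu,i}\big(f_i(q_{-i})\big)\le\gamma_\nu\big((AV(q))_\nu\big)\qquad\text{for all }q\in S,\ \nu,\ i.\tag{3.2}$$

A classical small-gain condition would exclude non-zero solutions of $x=\gamma(Ax)$. The next theorem permits them.

**Theorem 3.2:** *Let all weights equal one even density, and assume (3.2). Suppose that every non-zero solution $x\ge0$ of $x=\gamma(Ax)$ satisfies*

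$$\sum_{\nu=1}^m\int_0^{(Ax)_\nu}\gamma_\nu(s)\,ds<\tfrac12\,x\cdot Ax.\tag{3.3}$$

*Then $q^*$ is selected. The selection is exact if $0$ is an isolated solution.*

For two players, suppose as in [9] that $\|f_i(q_j)-q_i^*\|\le\gamma_{ij}(\|q_j-q_j^*\|)$ in Euclidean norms, with bounded gains. Take $V_i(q)=\|q_i-q_i^*\|$, and let $A$ exchange the two coordinates. The cyclic small-gain condition forbids the curves $x_1=\gamma_{12}(x_2)$ and $x_2=\gamma_{21}(x_1)$ to meet outside the origin. Condition (3.3) asks only that, wherever else they meet,

$$\int_0^{x_2}\gamma_{12}(s)\,ds+\int_0^{x_1}\gamma_{21}(s)\,ds<x_1x_2 .$$

There is a converse for bilinear interactions. Let the $S_i$ be compact intervals, and let

$$\pi_i(q)=q_i(Bq)_i-g_i(q_i),\qquad D(x,y):=x\cdot By-g(x)-g(y).\tag{3.4}$$

Here $B$ is symmetric with zero diagonal, each $g_i$ is continuous and strictly convex, and $g(x)=\sum_ig_i(x_i)$.

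**Theorem 3.3:** *Consider the game (3.4), with all weights equal to one even density.*

*(i) If $q^*$ is selected, then $(q^*,q^*)$ maximizes $D$ on $S\times S$.*

*(ii) If the entries of $B$ are all non-negative or all non-positive, and $(q^*,q^*)$ is the only maximizer of $D$, then $q^*$ is a Nash equilibrium and is selected.*

For $B\ge0$, the potential $P(q)=\frac12D(q,q)$ satisfies $D(x,y)\le P(x\vee y)+P(x\wedge y)$. In this case a unique maximizer of the potential is therefore selected.

Part (i) also shows that (3.3) is sharp up to equality. Let $A$ have zero diagonal, let the gains be eventually constant, and suppose that (3.3) is strictly reversed at some solution $x$. Take $B=A$, $S_\nu=[0,\max\gamma_\nu]$ and $g_\nu(v)=\int_0^v\min\{s\ge0:\gamma_\nu(s)\ge w\}\,dw$. This game has $F(q)=\gamma(Aq)$, so (3.2) holds with $V(q)=q$. By Young's equality, $D(x,x)>0=D(0,0)$. Hence $0$ is not selected.

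## 4. Remarks on the Case of Asymmetric Weights

With asymmetric weights, the two ends of an interval of equilibrium play no longer behave alike. Selection still holds under a stronger area condition.

**Theorem 4.1:** *Let $\Theta=0$, and let all weights equal one density, not necessarily even. Assume (3.2) with $m=1$ and $A=1$, and let $\gamma(s)<s$ for all small $s>0$. Suppose that for every fixed point $z>0$ of $\gamma$ there is $\alpha\in(0,z)$ with*

$$\alpha\,(z-\gamma(\alpha))>z^2/2.\tag{4.1}$$

*Then $q^*$ is selected.*

In this setting, (3.3) says that more than half of the square $[0,z]^2$ lies above the graph of $\gamma$. Condition (4.1) asks for a single rectangle of that size.

Asymmetry also arises in the usual differential model, where inertia acts as a one-sided exponential weight. Consider two players with finitely many actions, whose mixed actions satisfy

$$\dot q_i(t)=\mu_i\big(u_i(t)-q_i(t)\big),\qquad u_i(t)\text{ a best reply to }q_j(t-L),\qquad t\ge0,\tag{4.2}$$

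with $\mu_i>0$ and $u_i$ measurable. Let $(a_1,a_2)$ be a pure profile, and let $x_i(t)$ be the probability of $a_i$. Suppose that $a_j$ is the only best reply whenever $x_i>p_i$, where $p_i\in(0,1)$ and $j\ne i$.

**Theorem 4.2:** *Assume that*

$$\Delta:=\frac1{\mu_1}\ln\frac{1-p_1}{p_1}+\frac1{\mu_2}\ln\frac{1-p_2}{p_2}>0.\tag{4.3}$$

*There is $\ell$ such that, for every $L>0$, every solution of (4.2) with $x_1>p_1$ on some interval of length $\ell$ in $[-L,\infty)$ converges to $(a_1,a_2)$.*

**Proof:** Let $x_1>p_1$ on $(t_0,t_0+\lambda)$. Then $x_2(t_0+L+s)$ is at least $1-e^{-\mu_2s}$ for $0\le s\le\lambda$, and at least $(1-e^{-\mu_2\lambda})e^{-\mu_2(s-\lambda)}$ for $s\ge\lambda$. For large $\lambda$, it therefore exceeds $p_2$ when

$$\frac1{\mu_2}\ln\frac1{1-p_2}<s<\lambda+\frac1{\mu_2}\ln\frac{1-e^{-\mu_2\lambda}}{p_2}.$$

Repeating the argument with the players exchanged gives a new interval on which $x_1>p_1$. Its left end has advanced by a constant. Its length is at least $\lambda+\Delta/2$ once $\lambda\ge\ell$, where $\ell$ does not depend on $L$. The successive intervals eventually overlap and cover a half-line. Hence eventually $u_2=a_2$, and then $u_1=a_1$. ◁

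In a $2\times2$ coordination game, take for $p_i$ the probabilities of the mixed equilibrium. The other pure equilibrium has the thresholds $1-p_i$, so exactly one of the two satisfies (4.3) unless $\Delta=0$. For $\mu_1=\mu_2$, it is the risk-dominant equilibrium of Harsanyi and Selten [7]. In general, the slower player has the greater weight.

Theorem 3.1 itself fails for general weights. The following example adapts Toom's idea of two layers drifting in opposite directions [14]; see [4] for related automata.

**Example 4.3:** There are two players of type A and two of type B, with actions in $[0,1]$. Each forms a forecast $e$ of the other player of her type, and a forecast $e'$ of a fixed player of the other type. Her payoff is her action multiplied by

$$\max\{e-\tfrac34,\ e'-\tfrac12\}+\omega\quad\text{(type A)},\qquad\min\{e-\tfrac14,\ e'-\tfrac12\}+\omega\quad\text{(type B)},$$

where $|\omega|<1/20$. She plays $1$ if this number is positive and $0$ otherwise, so (H) holds. The weights for $e'$ are uniform on $[-1,1]$. Those for $e$ are uniform on $[-1,-\frac12]$ for type A and on $[\frac12,1]$ for type B. We show that no point is selected, for any such $\omega$.

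Take $\theta_i=\delta=0$ and a history that vanishes outside an interval of length $\ell$ centered at $-L/2$. Measure time in round $k$ by $t-kL$. Let $[l_A,r_A]$ and $[l_B,r_B]$ be the smallest intervals outside which the two types vanish in that round.

In one round, $\max\{r_A,r_B\}$ increases by at most $2|\omega|<0.1$, while $l_B$ increases by at least $\frac58-\frac{|\omega|}2>0.6$. So type B vanishes after a number of rounds bounded in terms of $\ell$, and it remains zero. From then on, $r_A$ decreases by at least $0.85$ per round and $l_A$ by at most $0.65$. So type A vanishes too. For large $L$ the copies in different rounds stay separated until then, and play returns to $0$.

Replacing $q$ by $1-q$ and $\omega$ by $-\omega$, exchanging the types and reflecting time within rounds gives the same rules up to ties, which do not affect these bounds. Thus a history equal to $1$ outside such an interval returns to $1$. A selected point would have to equal both $0$ and $1$.

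## 5. Conclusions

A long common lag with a small symmetric dispersion acts as an equilibrium selection device. Under hypothesis (H) it selects an equilibrium in all but countably many games. With common weights, an integral small-gain condition gives selection in general games, and it is sharp up to ties for the Cournot game with linear demand.

Two problems remain open. One is the case of several unrelated long lags. The other is an exact criterion for the games (3.4) when $B$ has entries of both signs.

## Appendix

The proofs rest on two lemmas about monotone systems. Let $Y=Y_1\times\dots\times Y_n$ be a product of compact convex sublattices, where a single factor is allowed. An *array* is a family $E=(E_{ij})_{i,j\le n}$ with $E_{ij}\in Y_j$. Let $\Phi$ be a non-decreasing map from arrays to $Y$. Given probability densities $h_{ij}$ on $[-2,2]$ and a $Y$-valued function $\varphi$, define the arrays

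$$H\varphi(u)=\Big(\int h_{ij}(s)\varphi_j(u-s)\,ds\Big)_{i,j},\qquad\check H\varphi(u)=\Big(\int h_{ij}(s)\varphi_j(u+s)\,ds\Big)_{i,j}.$$

These are bounded and uniformly continuous in $u$. For even densities, $H=\check H$.

A *lower $\eta$-front for $H$ with limit $z$* is a non-decreasing $\varphi:\mathbb R\to Y$ which equals $\min Y$ near $-\infty$, tends to $z$ at $+\infty$, and has the following property: for every $u$ there is an array $E\le H\varphi(u)+\eta$ with $\varphi(u)\le\Phi(E)$.

An *upper $\eta$-front* is defined by reversing the order of $Y$. It is non-increasing, equals $\max Y$ near $-\infty$, tends to $z$, and satisfies $\varphi(u)\ge\Phi(E)$ for some $E\ge H\varphi(u)-\eta$.

**Lemma A.1:** *For every $\eta>0$ there are a lower $\eta$-front for $H$ and an upper $\eta$-front for $\check H$ with the same limit $z$. Moreover, $z=\Phi(E)$ for an array with $|E_{ij}-z_j|\le\eta$.*

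**Proof:** Fix $R>0$. The non-decreasing functions $w:\mathbb R\to Y$ form a complete lattice. Send $w$ to the function equal to $\min Y$ for $u<0$, to $\Phi(Hw(u))$ on $[0,R]$, and to $\max Y$ for $u>R$. This is an order-preserving self-map of a complete lattice, so it has a fixed point $w$ by Tarski's theorem (see [15]).

The sum of the coordinates of $w$ is monotone and bounded independently of $R$. For large $R$ there is therefore $u_0\in[0,R]$ with $w(u_0+2)\le w(u_0-2)+\eta$. Put $z=w(u_0)$. The last assertion holds with $E=Hw(u_0)$.

Let $\varphi(u)=w(\min\{u,u_0\})$. For $u<0$ the front inequality holds with the least array. For $u\ge0$, put $v=\min\{u,u_0\}$ and $E=Hw(v)$. Then $\varphi(u)=\Phi(E)$. Also $E\le H\varphi(u)+\eta$, because

$$w(v-s)\le\varphi(v-s)+\eta\le\varphi(u-s)+\eta\qquad\text{for }|s|\le2.$$

The same argument with the order reversed shows that $u\mapsto w(\max\{-u,u_0\})$ is an upper $\eta$-front for $\check H$. ◁

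**Lemma A.2:** *Let $\kappa>0$, and suppose that $H$ and $\check H$ have lower $\kappa/4$-fronts with the same limit $z$. The following holds for all sufficiently large $\ell$ and all $L\ge3$. Let $x:[-L-2,\infty)\to Y$ be measurable. Suppose that for each $t\ge0$ and each coordinate $\nu$ there is $\theta\in[0,\Theta]$ with*

$$x_\nu(t)\ge\theta x_\nu(t-L)+(1-\theta)\Phi_\nu(E)\quad\text{for all arrays }E\le Hx(t-L)+\kappa.\tag{A.1}$$

*If $x\ge z-\kappa/4$ on $[t_0,t_0+\ell)$, then $x\ge z-\kappa/4$ on $[t_0+\ell L^2,\infty)$. The order-reversed statement holds for upper fronts.*

**Proof:** Put $\eta=\kappa/4$, and let $\varphi^1,\varphi^2$ be the fronts for $H,\check H$. For $\varepsilon\in(0,1]$ and $p=1,2$ define

$$\chi^p(v)=(1-\Theta)\sum_{j\ge0}\Theta^j\varphi^p(v-j\varepsilon).$$

These functions are $Y$-valued and non-decreasing. They satisfy $\chi^p\le\varphi^p$, tend to $z$, and equal $\min Y$ on a half-line $v\le v_0$. For $\theta\in[0,\Theta]$,

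$$\chi^p(v+\varepsilon)=\Theta\chi^p(v)+(1-\Theta)\varphi^p(v+\varepsilon)\le\theta\chi^p(v)+(1-\theta)\varphi^p(v+\varepsilon).\tag{A.2}$$

By uniform continuity, we can fix $\varepsilon$ so small that $H\varphi^1(v+\varepsilon)\le H\chi^1(v)+\eta$ and $\check H\varphi^2(v+\varepsilon)\le\check H\chi^2(v)+\eta$ for all $v$. Fix $\beta>v_0$ with $\chi^p(\beta-2)\ge z-(1-\Theta)\eta$ for $p=1,2$. Put $\rho=\beta-v_0$ and

$$\psi_k(u)=\begin{cases}\chi^1(\beta+k\varepsilon+u),&u\le0,\\\chi^2(\beta+k\varepsilon-u),&u>0.\end{cases}$$

Then $\psi_k\le z$, and $\psi_k(u)=\min Y$ for $|u|\ge\rho+k\varepsilon$. Let $\ell\ge2\rho+4+1/\varepsilon$ and $t_1=t_0+\rho+3$. We claim that

$$x(t)\ge\psi_k(t-t_1-kL)-\eta_k\qquad\text{for all }t\ge-L-2,\ k\ge0,\tag{A.3}$$

where $\eta_0=\eta$ and $\eta_k=\Theta\eta$ for $k\ge1$.

For $k=0$ this follows from the hypothesis on $[t_0,t_0+\ell)$. Assume it for $k$, and put $u=t-t_1-(k+1)L$. If $t<0$, then $-u>\rho+1+kL\ge\rho+(k+1)\varepsilon$, and there is nothing to prove.

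Let $t\ge0$ and $u\le0$; the case $u>0$ is symmetric. Put $v=\beta+k\varepsilon+u$. By the choice of $\beta$, we have $\psi_k(u-s)\ge\chi^1(v-s)-\eta$ for $|s|\le2$. Hence

$$H\varphi^1(v+\varepsilon)+\eta\le H\chi^1(v)+2\eta\le H\psi_k(u)+3\eta\le Hx(t-L)+\kappa.$$

So the array supplied by the front $\varphi^1$ at $v+\varepsilon$ may be used in (A.1). Together with (A.2), this gives

$$x_\nu(t)\ge\theta\big(\chi^1_\nu(v)-\eta\big)+(1-\theta)\varphi^1_\nu(v+\varepsilon)\ge\chi^1_\nu(v+\varepsilon)-\Theta\eta,$$

which is (A.3) for $k+1$.

Finally, let $t\ge t_0+\ell L^2\ge t_1+L^2/\varepsilon$, and let $k$ be an integer nearest to $(t-t_1)/L$. Then $k\varepsilon\ge L/2\ge|t-t_1-kL|$. By (A.3) and the choice of $\beta$, we get $x(t)\ge z-(1-\Theta)\eta-\Theta\eta=z-\eta$. ◁

When Lemma A.2 is applied to a play, the play is extended arbitrarily to the left.

**Proof of Theorem 3.1:** Take $Y=S$ and $\Phi_i(E)=f_i^\omega((E_{ij})_{j\ne i})$, with any even densities $h_{ii}$. Apply Lemma A.1 along a sequence $\eta\to0$, and let $q^*(\omega)$ be a limit point of the resulting points $z$. Each $z_i$ is a best reply to a profile within $\eta$ of $z_{-i}$. Since the payoffs are continuous, $q^*(\omega)$ is a Nash equilibrium.

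Let $\omega_1<\omega<\omega_2$. Choose $\kappa>0$ valid in (3.1) for both pairs $(\omega_1,\omega)$ and $(\omega,\omega_2)$; it may be taken arbitrarily small. From the sequences above, choose points $z^p$ for the games $\omega_p$, $p=1,2$, with $\eta\le\kappa/4$ and $|z^p-q^*(\omega_p)|<\kappa/4$.

Let $q$ be a $\kappa$-play of game $\omega$. If $E\le Hq(t-L)+\kappa$, then $E_{ij}\le e_{ij}(t)+2\kappa$. By (3.1), $q$ satisfies (A.1) with the map $\Phi$ of game $\omega_1$. In the same way, it satisfies the reversed inequality with that of game $\omega_2$. By Lemma A.2, there is $\ell$ such that each of the inequalities

$$q\ge z^1-\kappa/4,\qquad q\le z^2+\kappa/4\tag{A.4}$$

holds from time $t_0+\ell L^2$ onwards if it holds on $[t_0,t_0+\ell)$.

For $L\ge2\ell$, take a history equal to $\max S$ on one interval of length $\ell$ and to $\min S$ on another. Both inequalities eventually hold, so $q^*(\omega_1)\le q^*(\omega_2)+\kappa$. Letting $\kappa\to0$ shows that $q^*(\cdot)$ is non-decreasing. It therefore has at most countably many discontinuities.

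Let $U\subset S$ be the set defined by (A.4). By monotonicity, $q^*(\omega)$ satisfies both inequalities strictly in every coordinate. So $U$ is a neighborhood of $q^*(\omega)$ satisfying (2.4). At a continuity point, $U$ is arbitrarily small when $\omega_1,\omega_2$ are close to $\omega$ and $\kappa$ is small. Thus $q^*(\omega)$ is selected.

For exactness, let $F$ be the best-reply map of game $\omega$. Take $U$ so small that $F$ is continuous at its points and it contains no other equilibrium. By (3.1) and the last assertion of Lemma A.1, $z^1\le F(q)\le z^2$ for $q\in U$. Hence $F(U)\subset U$.

Let a $0$-play eventually remain in $U$, and put $\xi=\limsup q(t)\in U$. Equation (2.2) gives, in each coordinate,

$$\xi_\nu\le\max_{0\le\theta\le\Theta}\{\theta\xi_\nu+(1-\theta)F_\nu(\xi)\}.$$

Since $\Theta<1$, we get $\xi\le F(\xi)$. The iterates of $\xi$ under $F$ increase to a fixed point in $U$, so $\xi\le q^*(\omega)$. Symmetrically, $\liminf q(t)\ge q^*(\omega)$. ◁

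The remaining sufficiency proofs use one identity. Let $\varphi,\varphi'$ be bounded non-decreasing real functions with limits $0$ at $-\infty$ and $z,z'$ at $+\infty$. For a single density $h$,

$$\int\varphi\;d(\check H\varphi')+\int\varphi'\,d(H\varphi)=zz'.\tag{A.5}$$

Indeed, under the product measure $d\varphi(u)\,d\varphi'(u')\,h(s)\,ds$, the two integrals are the masses of $\{u+s<u'\}$ and $\{u'<u+s\}$. The remaining set is null.

**Proof of Theorem 3.2:** Let $M$ exceed all values of the $V_\nu$ and the $\gamma_\nu$. Use the single factor $Y=[0,M]^m$. Let $\|A\|$ be the largest row sum of $A$. For $\sigma>0$ put

$$\Phi(E)=\gamma(AE+\sigma),\qquad\kappa=\frac{\sigma}{2\|A\|+1}.$$

Lemma A.1 with $\eta=\kappa/4$ gives a point $z=z(\sigma)$, a lower front $\varphi$ and an upper front.

We first show that $z(\sigma)\to0$ as $\sigma\to0$. The function $s(u)=AH\varphi(u)+2\sigma$ is continuous and non-decreasing, and $\varphi\le\gamma(s)$. By (A.5), the symmetry of $A$ and $H=\check H$,

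$$\sum_\nu\int_{2\sigma}^{(Az)_\nu+2\sigma}\gamma_\nu(r)\,dr=\sum_\nu\int\gamma_\nu(s_\nu)\,ds_\nu\ge\sum_{\nu,\nu'}A_{\nu\nu'}\int\varphi_\nu\,d(H\varphi_{\nu'})=\tfrac12\,z\cdot Az.$$

By the last assertion of Lemma A.1, any limit point $x$ of $z(\sigma)$ solves $x=\gamma(Ax)$. The displayed inequality shows that it violates (3.3). Hence $x=0$. Consequently the neighborhoods

$$U=\{q\in S:V(q)\le z+\kappa/4\}$$

shrink to $q^*$ as $\sigma\to0$.

Fix $\sigma$, let $q$ be a $\delta$-play, and put $x(t)=V(q(t))$. Complete the forecast $e_i(t)$ to a profile $\hat e$ by inserting $q_i^*$. Jensen's inequality and the uniform continuity of the gauges give $V(\hat e)\le Hx(t-L)+\kappa$, provided $\delta$ is small in terms of $\kappa$.

If $E\ge Hx(t-L)-\kappa$, it follows that $AV(\hat e)\le AE+\sigma$. Then (3.2) gives $V_{\nu,i}(f_i(e_i(t)))\le\Phi_\nu(E)$. Choose $i$ with $x_\nu(t)=V_{\nu,i}(q_i(t))$. By convexity,

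$$x_\nu(t)\le\theta_i(t)\,x_\nu(t-L)+(1-\theta_i(t))\,\Phi_\nu(E).$$

The order-reversed form of Lemma A.2 now yields (2.4).

For exactness, let a $0$-play eventually remain in $U$, and put $\xi=\limsup x(t)\le z+\kappa/4$. The same estimates without errors give $\xi\le\gamma(A\xi)$, as in the previous proof. By the last assertion of Lemma A.1, $\gamma(Ay)\le z$ whenever $0\le y\le z+\kappa/4$. The iterates of $\xi$ therefore increase to a solution of $x=\gamma(Ax)$ below $z$. If $0$ is isolated and $\sigma$ is small, this solution is $0$. Hence $q(t)\to q^*$. ◁

**Proof of Theorem 3.3:** (i) Consider a $0$-play with $\theta_i\equiv0$, defined on $[-2L,\infty)$. For $\tau\ge0$ put

$$J(\tau)=\int_{-1}^1h(s)\int_{\tau-L+s}^{\tau}q(t)\cdot Bq(t-L-s)\,dt\,ds-\int_{\tau-2L}^{\tau}g(q(t))\,dt.$$

Write $w(\tau)=B\int h(s)q(\tau-L-s)\,ds$. The function $J$ is absolutely continuous. Since $B$ is symmetric and $h$ is even, for almost all $\tau$,

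$$J'(\tau)=\big[q(\tau)\cdot w(\tau)-g(q(\tau))\big]-\big[q(\tau-2L)\cdot w(\tau)-g(q(\tau-2L))\big].$$

This is non-negative, because $q(\tau)$ maximizes $v\cdot w(\tau)-g(v)$ over $v\in S$.

Suppose that $q^*$ is selected and that $D(x,y)>D(q^*,q^*)+2\varepsilon$ for some $x,y\in S$ and $\varepsilon>0$. Choose $U$ and $\ell$ as in Definition 2.1, with $U$ so small that

$$\sup_{u,v\in U}u\cdot Bv-2\inf_Ug\le D(q^*,q^*)+\varepsilon.$$

Let $q=x$ on $[-2L,-L)$, $q=y$ on $[-L,-\ell)$, and $q=q^*$ on $[-\ell,0)$. Then $J(0)\ge LD(x,y)-C$, with $C$ independent of $L$. By (2.4), the play eventually remains in $U$. Since $\int h(s)(L-s)\,ds=L$, we get $J(\tau)\le L(D(q^*,q^*)+\varepsilon)$ for large $\tau$. For large $L$ this contradicts the monotonicity of $J$.

(ii) The point $q^*$ maximizes $D(\cdot,q^*)$, so it is a Nash equilibrium. Translate it to the origin, replacing $g_i$ by $g_i(q_i^*+v)-g_i(q_i^*)-v(Bq^*)_i$. This preserves the best replies and changes $D$ by a constant. Now $g(0)=0$, and $D<0$ except at $(0,0)$.

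Let $r_i(s)$ be the maximizer of $vs-g_i(v)$ over $S_i$. It is bounded, continuous and non-decreasing, and $r_i(0)=0$. By the envelope theorem,

$$\int_0^sr_i(s')\,ds'=s\,r_i(s)-g_i(r_i(s)).\tag{A.6}$$

Take the $2n$ gauges $V(q)=(q^+,q^-)$, the gains $\gamma_{i,\pm}(s)=\pm r_i(\pm s)$, and

$$A=\begin{pmatrix}B&0\\0&B\end{pmatrix}\ \text{ if }B\ge0,\qquad A=\begin{pmatrix}0&-B\\-B&0\end{pmatrix}\ \text{ if }B\le0.$$

Since $f_i(q_{-i})=r_i((Bq)_i)$, inequality (3.2) holds. Write a non-zero solution of $x=\gamma(Ax)$ as $x=(u,-v)$, where $u,v\in S$. We evaluate the left side of (3.3) minus the right side by (A.6).

- If $B\le0$, then $u=r(Bv)$ and $v=r(Bu)$, and the difference is $D(u,v)$.
- If $B\ge0$, then $u=r(Bu)$ and $v=r(Bv)$, and the difference is $\frac12(D(u,u)+D(v,v))$.

In both cases it is negative, so Theorem 3.2 applies. ◁

**Proof of Theorem 2.2:** Apply Theorem 3.3 with $B_{ij}=-b$ for $i\ne j$. For quadratic costs, each gain $\gamma_{i,\pm}$ is linear on a right neighborhood of $0$. A sufficiently small non-zero solution of $x=\gamma(Ax)$ would then give equality in (3.3), which has just been excluded. So $0$ is isolated, and the selection is exact by Theorem 3.2. ◁

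**Proof of Theorem 4.1:** Let $\gamma(s)<s$ on $(0,s_0]$, and let $M>s_0$ exceed all values of $V$ and $\gamma$. For $\rho\in(0,s_0)$ choose $\sigma\in(0,\rho)$ with $\gamma(s+2\sigma)<s$ on $[\rho,s_0]$. Put

$$Y=[\rho,M],\qquad\Phi(E)=\max\{\rho,\gamma(E+\sigma)\},\qquad\kappa=\sigma/2,\qquad\eta=\kappa/8.$$

For $c\in[-1,1]$, let $H_c$ be the operator with density $h(\cdot+c)$. Since $\Theta=0$, the model is unchanged if $(h,L)$ is replaced by $(h(\cdot+c),L+c)$. Lemma A.1, applied to $H_c$ and to $\check H_c$, gives limits $z_c$ and $z_c'$. By its last assertion, each of them either equals $\rho$ or exceeds $s_0$.

*Step 1: if $\rho$ is small, then $\min\{z_c,z_c'\}=\rho$ for every $c$.* Otherwise, along a sequence $\rho\to0$ and suitable $c$, the two limits tend to positive fixed points $z,z'$ of $\gamma$. Take $\alpha,\alpha'$ for them from (4.1). Translate the two lower fronts $\varphi,\varphi'$ so that $H_c\varphi(0)=\alpha$ and $\check H_c\varphi'(0)=\alpha'$.

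On $u\le0$ we have $\varphi\le\max\{\rho,\gamma(\alpha+2\sigma)\}$, and everywhere $\varphi\le z_c$. The analogous bounds hold for $\varphi'$. Apply (A.5) to $\varphi-\rho$ and $\varphi'-\rho$, split both integrals at $0$, and pass to the limit. This gives

$$zz'\le\gamma(\alpha)\alpha'+z(z'-\alpha')+\gamma(\alpha')\alpha+z'(z-\alpha),$$

that is, $\alpha'(z-\gamma(\alpha))+\alpha(z'-\gamma(\alpha'))\le zz'$. By (4.1), the two terms on the left are positive and their product exceeds $(zz')^2/4$. This contradicts the inequality between the arithmetic and geometric means.

*Step 2: $z_{-1}=z_1'=\rho$.* The density of $H_{-1}$ is supported in $[0,2]$. Suppose that its lower front $\varphi$ is not constant, and put $u_1=\sup\{u:\varphi(u)=\rho\}$. Then $H_{-1}\varphi(u_1)=\rho$. Slightly to the right of $u_1$ we therefore have $H_{-1}\varphi\le\rho+\eta$, and so $\varphi\le\max\{\rho,\gamma(\rho+2\sigma)\}=\rho$. This is a contradiction. The same argument applies to $\check H_1$.

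*Step 3.* The non-empty sets $\{c:z_c=\rho\}$ and $\{c:z'_c=\rho\}$ cover $[-1,1]$. They therefore contain points $c$ and $c'$, respectively, so close that $M\|h(\cdot+c)-h(\cdot+c')\|_{L^1}\le\eta$. Lemma A.1 supplies upper $\eta$-fronts with limit $\rho$ for $\check H_c$ and for $H_{c'}$. The second is an upper $\kappa/4$-front for $H_c$.

As in the proof of Theorem 3.2, for small $\delta$ the function $x(t)=\max\{\rho,V(q(t))\}$ satisfies the order-reversed form of (A.1), with $\theta=0$, operator $H_c$ and lag $L+c$. Since $3\le L+c\le2L$, Lemma A.2 gives (2.4), after $\ell$ is multiplied by $4$, for $U=\{q:V(q)\le\rho+\kappa/4\}$. These neighborhoods shrink to $q^*$ as $\rho\to0$. ◁
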